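\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bLam}{\bm{\Lambda}}
\newcommand{\bGam}{\bm{\Gamma}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\smallmat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\title{\LARGE\bf A Cauchy--Schwarz Proof of Data-Based LMI Conditions\\
for Polytopic Robust Control Invariant Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
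This paper gives a short proof of the two theorems of Mejari and Gupta on \emph{robust control invariant} (RCI) sets computed from data. The setting is theirs: an unknown linear time-invariant system, one state-input trajectory, a known symmetric polyhedral disturbance bound, linear state feedback, and a candidate set that is a linear image of a fixed symmetric polytope. A single application of the Cauchy--Schwarz inequality shows that their linear matrix inequalities (LMIs) imply both invariance and the invertibility of the matrix that defines the set. Their dilated LMIs need no separate derivation, because two substitutions show that they are equivalent to the undilated ones. No Schur complement, matrix linearization or inverse of a slack variable is used. A scalar example shows that the resulting bound can be attained.
\end{abstract}

\section{Introduction}\label{sec:intro}

A controller for a safety-critical plant must keep the state and the input within prescribed limits, whatever the disturbance does. The usual certificate is a \emph{robust control invariant} (RCI) set, that is, a set of admissible states in which admissible inputs can hold the system forever~\cite{bm15}.

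\emph{Model-based} methods compute such a set from known system matrices. Gupta, K\"oro\u{g}lu and Falcone~\cite{gkf17} write the set as a linear image of a fixed polytope, and obtain linear matrix inequalities (LMIs) for the linear map and a feedback gain. A parameter-varying version is given in~\cite{gmfp23}.

\emph{Direct data-driven} methods replace the model by noisy measurements. They can enforce invariance of a given polyhedron~\cite{bdt23} or construct an invariant ellipsoid~\cite{zzc22}; see~\cite{wa26} for recent work with process or measurement noise. Linear programming duality gives certificates for polytopes with fixed facet directions~\cite{mmb23}. These certificates differ from the ones studied here.

Our subject is the work of Mejari and Gupta~\cite{mg23}, who carried the parameterization of~\cite{gkf17} over to the data-driven setting. They give two sufficient conditions for invariance: a basic LMI~\cite[Thm.~3]{mg23} and a dilated pair of LMIs~\cite[Thm.~4]{mg23}. The first is derived by writing the dynamics implicitly in new coordinates and attaching them to a full block S-procedure~\cite{s97}. For the second, that derivation is repeated with an auxiliary signal. It is then followed by two Schur complements, a congruence and a linearization, which involve the inverses of the shape matrix and of two slack matrices. The only later proof that we know of, for parameter-varying systems~\cite{mgp23}, follows the same chain.

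In this paper, we prove both theorems under their original hypotheses by regarding the LMI as a semi-inner product. We pair a vector that holds a model and a disturbance with a vector that holds a direction. Their product is the component of the successor state in that direction, and the Cauchy--Schwarz inequality bounds it. Taking the direction normal to a facet gives invariance. Taking it in the left kernel of the shape matrix gives invertibility of that matrix, which~\cite{mg23} announces in a footnote but does not prove. The dilated theorem then follows in a few lines, since its hypothesis turns out to be equivalent to that of the basic theorem. The LMIs and their sufficiency are due to~\cite{mg23}. Our contribution is the proof and the equivalence; Remarks~\ref{rem:one} and~\ref{rem:two} credit the standard ideas that we use.

Paper organization: Sections~\ref{sec:notation} and~\ref{sec:prob} fix the notation and the problem. Section~\ref{sec:LMI} contains the two theorems and their complete proofs. Section~\ref{sec:SDP} draws consequences for the algorithms of~\cite{mg23}, and Section~\ref{sec:example} gives an example.

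\section{Notations and Preliminaries}\label{sec:notation}

We write $I_n$ for the identity matrix, $\one$ for a vector of ones, and $(a_1,\dots,a_k)$ for the column obtained by stacking $a_1,\dots,a_k$. Absolute values and the sign $\le$ act entrywise. The notation $Q\succeq0$ ($Q\succ0$) means that $Q$ is symmetric and positive semidefinite (definite), and $*$ marks a block determined by symmetry. Decision variables are printed in bold.

Two textbook facts are needed. If $\vect$ stacks the columns of a matrix and $\otimes$ is the Kronecker product, then~\cite[Ex.~10.18]{am05}
\begin{equation}\label{eq:vec}
\vect(ABC)=(C^\top\otimes A)\vect B.
\end{equation}
If $Q\succeq0$, then the Cauchy--Schwarz inequality for the vectors $Q^{1/2}a$ and $Q^{1/2}b$ reads
\begin{equation}\label{eq:CS}
(a^\top Qb)^2\le(a^\top Qa)(b^\top Qb).
\end{equation}

\section{Problem Setting}\label{sec:prob}

\subsection{Data-generating system and constraints}

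The system is
\begin{equation}\label{eq:system}
x(k+1)=Ax(k)+Bu(k)+w(k),
\end{equation}
with $x(k)\in\R^n$, $u(k)\in\R^m$ and unknown $A$, $B$. Every disturbance sample lies in
\[
\mathcal W\triangleq\{w\in\R^n:|Dw|\le\one\},
\]
where $D\in\R^{n_w\times n}$ is known. Note that $\mathcal W$ contains a ball around the origin. The state and input constraints are $Hx\le\one$ and $Gu\le\one$. One trajectory of~\eqref{eq:system} supplies the matrices
\begin{gather*}
X\triangleq[x(1)\ \cdots\ x(T)],\qquad U\triangleq[u(1)\ \cdots\ u(T)],\\
X^+\triangleq[x(2)\ \cdots\ x(T+1)].
\end{gather*}

\subsection{Feasible model set}

A matrix $M\in\R^{n\times(n+m)}$ is a \emph{feasible model} if every column of $X^+-M\smallmat{X\\U}$ lies in $\mathcal W$. The set $\mathcal M$ of feasible models contains $[A\ B]$, and we do not require it to be bounded. Put
\[
Z\triangleq\smallmat{X\\U}^\top\otimes D,\qquad d\triangleq\vect(DX^+).
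\]
By~\eqref{eq:vec},
\begin{equation}\label{eq:M}
M\in\mathcal M\iff|d-Z\vect M|\le\one.
\end{equation}

\subsection{RCI set and invariance inducing controller}

Fix $P\in\R^{n_p\times n}$ with rows $p_1^\top,\dots,p_{n_p}^\top$. As in~\cite{mg23}, the set $\Theta\triangleq\{\theta:|P\theta|\le\one\}$ is assumed to be a polytope, with vertices $\theta^1,\dots,\theta^{2\sigma}$. For invertible $\W\in\R^{n\times n}$ and for $\N\in\R^{m\times n}$, the candidate set and the gain are
\begin{equation}\label{eq:C}
\begin{aligned}
\mathcal C&\triangleq\W\Theta=\{x:|P\W^{-1}x|\le\one\},\\
\K&\triangleq\N\W^{-1}.
\end{aligned}
\end{equation}
We call $\mathcal C$ \emph{robustly invariant} under $u=\K x$ if
\begin{equation}\label{eq:inv}
M\smallmat{x\\\K x}+w\in\mathcal C\quad
\forall x\in\mathcal C,\ M\in\mathcal M,\ w\in\mathcal W.
\end{equation}

\begin{problem}\label{prob}
From the data and $P$, find an invertible $\W$ and a matrix $\N$ such that~\eqref{eq:inv} holds, and such that $Hx\le\one$ and $G\K x\le\one$ on $\mathcal C$.
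\end{problem}

\section{System Constraints and Invariance Conditions}\label{sec:LMI}

\subsection{System constraints}

The set $\mathcal C$ is the convex hull of the points $\W\theta^j$, and $\K\W=\N$. So, as in~\cite{gkf17,mg23}, the constraints hold on $\mathcal C$ exactly when
\begin{equation}\label{eq:constr}
H\W\theta^j\le\one,\quad G\N\theta^j\le\one,\quad j=1,\dots,2\sigma.
\end{equation}

\subsection{Data-based LMI condition for invariance}

There is one LMI for each row $p_i^\top$ and each vertex $\theta^j$. It has its own scalar $\bphi_{ij}\ge0$ and its own diagonal matrices $\bLam_{ij}$, $\bGam_{ij}$, of orders $Tn_w$ and $n_w$, with nonnegative entries. We call these the \emph{multipliers}, and we drop the indices when $i$ and $j$ are fixed. Define
\begin{align*}
\bm r&\triangleq\bphi-\one^\top\bLam\one-\one^\top\bGam\one+d^\top\bLam d,\\
\mathcal G&\triangleq\left(\smallmat{\W\\\N}\theta^j\right)^\top\otimes I_n,\\
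\bS&\triangleq\W+\W^\top-\bphi\,p_ip_i^\top,
\end{align*}
and, for a symmetric $n\times n$ matrix $F$,
\[
\Q(F)\triangleq\begin{bmatrix}
\bm r&-d^\top\bLam Z&0&0\\
*&Z^\top\bLam Z&0&\mathcal G^\top\\
*&*&D^\top\bGam D&I_n\\
*&*&*&F
\end{bmatrix}.
\]
The next statement is~\cite[Thm.~3]{mg23}, with the invertibility of $\W$ included in the conclusion.

\begin{theorem}[Data-based LMI for invariance]\label{thm:basic}
In the setting of Section~\ref{sec:prob}, suppose that $\W$, $\N$ and the multipliers satisfy
\begin{equation}\label{eq:LMI}
\Q_{ij}(\bS_{ij})\succeq0
\end{equation}
for all $i=1,\dots,n_p$ and $j=1,\dots,2\sigma$. Then $\W$ is invertible, and $\K=\N\W^{-1}$ makes $\mathcal C$ robustly invariant.
\end{theorem}

\begin{proof}
Fix $i$, $j$, $M\in\mathcal M$, $w\in\mathcal W$ and $y\in\R^n$. Put
\[
z\triangleq M\smallmat{\W\\\N}\theta^j+w=\mathcal G\vect M+w,
\]
where the equality is~\eqref{eq:vec}, and put $\rho\triangleq d-Z\vect M$. For $\Q=\Q(\bS)$ and the vectors
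\[
a\triangleq(1,\vect M,w,0),\qquad b\triangleq(0,0,0,y),
\]
we read off $a^\top\Q b=y^\top z$, $\;b^\top\Q b=y^\top\bS y$, and
\begin{align*}
a^\top\Q a=\bphi&+\big[\rho^\top\bLam\rho-\one^\top\bLam\one\big]\\
&+\big[(Dw)^\top\bGam(Dw)-\one^\top\bGam\one\big]\le\bphi.
\end{align*}
Both brackets are nonpositive because $|\rho|\le\one$ and $|Dw|\le\one$. Hence~\eqref{eq:CS} gives
\begin{equation}\label{eq:key}
(y^\top z)^2\le\bphi\,y^\top\bS y.
\end{equation}
If $\W^\top y=tp_i$ for a scalar $t$, the right-hand side equals $2ts-s^2\le t^2$, where $s=\bphi\,p_i^\top y$. Thus
\begin{equation}\label{eq:t}
\W^\top y=tp_i\quad\Longrightarrow\quad|y^\top z|\le|t|.
\end{equation}

Take $t=0$. A vector $y$ with $\W^\top y=0$ is orthogonal to $z$ for every $w\in\mathcal W$. These points $z$ fill a ball, so $y=0$. Hence $\W$ is invertible.

Take $t=1$ and $y=\W^{-\top}p_i$. Then $|p_i^\top\W^{-1}z|\le1$ for every $i$, that is, $z\in\mathcal C$. So the affine map $x\mapsto M\smallmat{x\\\K x}+w$ sends each vertex $\W\theta^j$ of $\mathcal C$ into $\mathcal C$, and~\eqref{eq:inv} follows by convexity.
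\end{proof}

\begin{remark}\label{rem:one}
The proof shares with~\cite{mg23} the identity~\eqref{eq:vec}, the passage to vertices, and the sign of the two brackets, which is the elementary direction of the S-procedure. It replaces their multiplier for the implicit dynamics by~\eqref{eq:CS}. Since the successor state is never expressed through $\W^{-1}$ before~\eqref{eq:t} is reached, one estimate gives both conclusions. Geometrically, \eqref{eq:key} places the successors of a vertex in an ellipsoid, and~\eqref{eq:t} is the familiar support-function test for an ellipsoid to lie between two parallel facets; see, e.g.,~\cite{befb94}.
\end{remark}

\subsection{Dilated data-based LMI condition for invariance}

The dilated condition of~\cite{mg23} adds, for each pair $(i,j)$, two $n\times n$ slack matrices $\X=\X^\top$ and $\V$. It consists of
\begin{equation}\label{eq:dil1}
\begin{bmatrix}\W+\W^\top-\X&\bphi\,p_i\\ *&\bphi\end{bmatrix}\succeq0
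\end{equation}
and
\begin{equation}\label{eq:dil2}
\begin{bmatrix}
\bm r&-d^\top\bLam Z&0&0&0\\
*&Z^\top\bLam Z&0&\mathcal G^\top&0\\
*&*&D^\top\bGam D&I_n&0\\
*&*&*&\V+\V^\top&\V^\top\\
*&*&*&*&\X
\end{bmatrix}\succeq0.
\end{equation}
The last sentence of the following statement is~\cite[Thm.~4]{mg23}.

\begin{theorem}[Dilated LMI conditions for invariance]\label{thm:dilated}
In the setting of Section~\ref{sec:prob}, fix $\W$, $\N$, a pair $(i,j)$ and its multipliers. Then \eqref{eq:dil1}--\eqref{eq:dil2} hold for some $\X$, $\V$ if and only if~\eqref{eq:LMI} holds. In particular, if \eqref{eq:dil1}--\eqref{eq:dil2} hold for all $i$ and $j$, then $\W$ is invertible and $\K=\N\W^{-1}$ makes $\mathcal C$ robustly invariant.
\end{theorem}

\begin{proof}
Let $v$ stand for the first three blocks of a vector. Evaluate the quadratic form of~\eqref{eq:dil2} at $(v,y,-y)$. The terms in $\V$ cancel, and what remains is the form of $\Q(\X)$ at $(v,y)$. So $\Q(\X)\succeq0$. Evaluating~\eqref{eq:dil1} at $(y,-p_i^\top y)$ gives $y^\top\X y\le y^\top\bS y$. Therefore $\Q(\bS)\succeq\Q(\X)\succeq0$, and the invariance claim follows from Theorem~\ref{thm:basic}.

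For the converse, assume~\eqref{eq:LMI} and choose $\X=\V=\bS$. Note that $\bS\succeq0$, being a diagonal block of $\Q(\bS)$. The matrix in~\eqref{eq:dil1} becomes $\bphi\smallmat{p_i\\1}\smallmat{p_i\\1}^\top\succeq0$. The form of~\eqref{eq:dil2} at $(v,y,\eta)$ becomes the form of $\Q(\bS)$ at $(v,y)$ plus $(y+\eta)^\top\bS(y+\eta)$, which is nonnegative.
\end{proof}

\begin{remark}\label{rem:two}
Removing a slack variable by restricting the test vector is the easy direction of the elimination lemma~\cite{befb94,ga94}. The choice $\V=\X$ is the usual way to pass from an undilated LMI to a dilated one~\cite{obg99}.
\end{remark}

\section{Computation of RCI Set with Volume Maximization}\label{sec:SDP}

This section is not needed for the two theorems. It applies their proofs to the algorithms of~\cite{mg23}, which seek to enlarge $\operatorname{vol}\mathcal C=|\det\W|\operatorname{vol}\Theta$.

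\subsection{One-step algorithm}

Algorithm~1 of~\cite{mg23} maximizes $\log\det\W$ over symmetric $\W$, subject to~\eqref{eq:constr} and to either~\eqref{eq:LMI} or \eqref{eq:dil1}--\eqref{eq:dil2}. The second option is proposed there as potentially less conservative. By Theorem~\ref{thm:dilated}, both options admit the same pairs $(\W,\N)$ and have the same optimal value. The slack matrices can therefore be left out of this program.

\subsection{Iterative algorithm}

Algorithm~2 of~\cite{mg23} keeps~\eqref{eq:dil2} and replaces~\eqref{eq:dil1} by
\begin{equation}\label{eq:iter}
\begin{bmatrix}\W^\top Y+Y^\top\W-Y^\top\X Y&\bphi\,p_i\\ *&\bphi\end{bmatrix}\succeq0.
\end{equation}
Here $Y=Y_{ij}$ is the value of $\X_{ij}^{-1}\W$ at the previous iterate. For the details, \cite{mg23} refers to~\cite{gkf17}; see also~\cite[Lemma~3]{gmfp23}. We make no claim that~\eqref{eq:iter} reduces to~\eqref{eq:LMI}, but the same argument applies to it.

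\begin{proposition}[Invariance at each iteration]\label{prop:iter}
In the setting of Section~\ref{sec:prob}, let the matrices $Y_{ij}$ be invertible, and let~\eqref{eq:dil2} and~\eqref{eq:iter} hold for all $i$ and $j$. Then $\W$ is invertible, $\K=\N\W^{-1}$ makes $\mathcal C$ robustly invariant, and every $\X_{ij}\succ0$.
\end{proposition}

\begin{proof}
As in Theorem~\ref{thm:dilated}, $\Q(\X)\succeq0$. The derivation of~\eqref{eq:key} does not use the form of the last block, so
\[
(y^\top z)^2\le\bphi\,y^\top\X y.
\]
If $y^\top\X y=0$, then $y$ is orthogonal to a ball of points $z$, and so $y=0$. Since $\X\succeq0$, this gives $\X\succ0$.

Now let $\W^\top y=tp_i$, and put $h=Y^{-1}y$ and $s=\bphi\,p_i^\top h$. Evaluating~\eqref{eq:iter} at $(h,-p_i^\top h)$ and multiplying by $\bphi$ gives $\bphi\,y^\top\X y\le2ts-s^2\le t^2$. This proves~\eqref{eq:t}, and the cases $t=0$ and $t=1$ conclude as in Theorem~\ref{thm:basic}.
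\end{proof}

Condition~\eqref{eq:dil1} is the case $Y=I_n$. So, starting from a solution of \eqref{eq:dil1}--\eqref{eq:dil2}, every feasible iterate yields a well-defined invertible matrix $Y_{ij}$ for the next step.

\section{Numerical Example}\label{sec:example}

The following instance can be checked by hand. Let $n=m=1$ and $A=B=D=P=1$, and take the single transition $x(1)=2$, $u(1)=-2$, $x(2)=0$. Then $Z=[2\ \ {-2}]$ and $d=0$, and the feasible models form the unbounded strip
\[
\mathcal M=\{[\alpha\ \ \beta]:|2\alpha-2\beta|\le1\}.
\]
Choose $\W=2$ and $\N=-2$, with $\bphi=2$ and $\bLam=\bGam=1$ at both vertices $\theta=\pm1$. Then $\bm r=0$, $\bS=2$ and $\mathcal G=\theta Z$. The form of $\Q(\bS)$ at $(\tau,\mu,w,y)$ is
\[
(\theta Z\mu+y)^2+(w+y)^2\ge0.
\]
By Theorem~\ref{thm:basic}, $\mathcal C=[-2,2]$ is robustly invariant under $u=-x$. The successors $2\alpha-2\beta+w$ of the vertex $x=2$ fill all of $\mathcal C$, so the bound~\eqref{eq:t} is attained.

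The dilated LMIs hold with $\X=\V=2$, and then $\X^{-1}-\bphi\W^{-2}=0$. The derivation in~\cite[eq.~(40)]{mg23} takes this quantity to be strictly positive. The proof above covers such boundary solutions with no extra argument.

\section{CONCLUSIONS}

For the linear time-invariant setting of~\cite{mg23}, we derived the data-based invariance theorems from one Cauchy--Schwarz estimate, which also proves that the shape matrix is invertible. The basic and dilated LMIs certify exactly the same sets and gains, and the estimate covers the iterative condition as well. These are sufficient conditions, and we have not studied how far they are from being necessary. A natural next step is to examine the parameter-varying conditions of~\cite{gmfp23,mgp23} in the same way.

\begin{thebibliography}{99}

\bibitem{am05}
K.~M. Abadir and J.~R. Magnus.
\emph{Matrix Algebra}. Cambridge University Press, 2005.

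\bibitem{bdt23}
A.~Bisoffi, C.~De~Persis, and P.~Tesi.
Controller design for robust invariance from noisy data.
\emph{IEEE Transactions on Automatic Control}, 68(1):636--643, 2023.

\bibitem{bm15}
F.~Blanchini and S.~Miani.
\emph{Set-Theoretic Methods in Control}. Birkh\"auser, 2015.

\bibitem{befb94}
S.~Boyd, L.~El~Ghaoui, E.~Feron, and V.~Balakrishnan.
\emph{Linear Matrix Inequalities in System and Control Theory}. SIAM, 1994.

\bibitem{obg99}
M.~C. de~Oliveira, J.~Bernussou, and J.~C. Geromel.
A new discrete-time robust stability condition.
\emph{Systems \& Control Letters}, 37(4):261--265, 1999.

\bibitem{ga94}
P.~Gahinet and P.~Apkarian.
A linear matrix inequality approach to $H_\infty$ control.
\emph{International Journal of Robust and Nonlinear Control}, 4(4):421--448, 1994.

\bibitem{gkf17}
A.~Gupta, H.~K\"oro\u{g}lu, and P.~Falcone.
Restricted-complexity characterization of control-invariant domains with application to lateral vehicle dynamics control.
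In \emph{Proc. 56th IEEE Conference on Decision and Control}, pages 4946--4951, 2017.

\bibitem{gmfp23}
A.~Gupta, M.~Mejari, P.~Falcone, and D.~Piga.
Computation of parameter dependent robust invariant sets for LPV models with guaranteed performance.
\emph{Automatica}, 151:110920, 2023. Numbering as in arXiv:2009.09778.

\bibitem{mg23}
M.~Mejari and A.~Gupta.
Direct data-driven computation of polytopic robust control invariant sets and state-feedback controllers.
In \emph{Proc. 62nd IEEE Conference on Decision and Control}, 2023. Numbering as in arXiv:2303.18154.

\bibitem{mgp23}
M.~Mejari, A.~Gupta, and D.~Piga.
Data-driven computation of robust invariant sets and gain-scheduled controllers for linear parameter-varying systems.
\emph{IEEE Control Systems Letters}, 2023. arXiv:2309.01814.

\bibitem{mmb23}
M.~Mejari, S.~K. Mulagaleti, and A.~Bemporad.
Data-driven synthesis of configuration-constrained robust invariant sets for linear parameter-varying systems.
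arXiv:2309.06998, 2023.

\bibitem{s97}
C.~W. Scherer.
A full block S-procedure with applications.
In \emph{Proc. 36th IEEE Conference on Decision and Control}, pages 2602--2607, 1997.

\bibitem{wa26}
C.~Wang and D.~Angeli.
Data-driven synthesis of robust positively invariant sets from noisy data.
arXiv:2603.22460, 2026.

\bibitem{zzc22}
B.~Zhong, M.~Zamani, and M.~Caccamo.
Synthesizing safety controllers for uncertain linear systems: A direct data-driven approach.
In \emph{Proc. IEEE Conference on Control Technology and Applications}, pages 1278--1284, 2022.

\end{thebibliography}

\end{document}
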